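\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{bm}
\usepackage{amssymb, amsthm}

\newtheorem{thm}{Theorem}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}
\title{A Short Proof of the Error Bound for \\ Online Memorization of Random Firing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Murer and Loeliger bounded the probability that a recurrent network
of $L$ threshold neurons fails to memorize a random firing sequence
of length $N$ in a single pass. This paper gives a short proof of
their theorem. Once the desired firing times of a neuron are fixed,
its input is a sum of $L$ independent bounded terms, one per synapse.
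Two moments of a single term and Markov's inequality then suffice.

The resulting bound is stronger than the original one for all values
of the parameters: the Kullback--Leibler term disappears, and the
constant in the remaining exponent improves from $1/8$ to $1/6$.
\end{abstract}


\section{Introduction}
\label{sec:Intro}

In this paper, we give an elementary proof of the main theorem of
Murer and Loeliger \cite{MurerLoeliger2020}, which shows that $L$ neurons
with a local learning rule can store a random firing sequence of length
proportional to $L/\ln(L)$ after seeing it once.

For static patterns in the Hopfield network \cite{Hopfield1982}, this scaling
goes back to \cite{McElieceEtAl1987}; biased and sparse patterns are treated
in \cite{Loewe1999} and \cite{GriponEtAl2016}, respectively.
Hebbian storage of sequences is studied in
\cite{Amari1972} -- \cite{ChaudhryEtAl2023}, and the work in
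\cite{MurerLoeliger2020} is continued in \cite{MurerThesis}
and \cite{AguettazLoeliger2024}. The only earlier proof of the theorem
known to us is the original one. (We have not been able to consult
the thesis \cite{MurerThesis}.)

That proof splits the input of a neuron by \emph{time step},
into a signal term and a crosstalk term, and devotes a lemma to each.
Its most delicate part concerns the connection of the neuron to itself,
which creates a chain of dependencies across time.
We split the input by \emph{synapse} instead. The contribution of any one synapse
is so small, on the scale of the Chernoff bound, that
the self-connection can be replaced by its worst case and
every other synapse enters only through two moments.
Neither of the two lemmas is then needed.

Sections~\ref{sec:NetworkModel} and~\ref{sec:LearningRule} recall the
network and its learning rule. Section~\ref{sec:Theorem} states the bound,
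and Section~\ref{sec:Proof} contains the entire proof.
Section~\ref{sec:Comparison} relates the argument to earlier ones,
Section~\ref{sec:Capacity} gives the consequence for the capacity,
and Section~\ref{sec:Conclusion} sums up.


\section{The Network Model}
\label{sec:NetworkModel}

The model and the notation are those of \cite{MurerLoeliger2020}.
For $\ell=1,\ldots,L$, neuron $\xi_\ell$ has a weight vector
$\bm{w}_\ell\in\R^L$ and responds to $\bm{y}\in\{0,1\}^L$ with
\begin{align}
    \xi_\ell(\bm{y}) := \begin{cases}
        1, &\text{if } \ip{\bm{y}}{\bm{w}_\ell} + \eta_\ell \geq \theta \\
        0, &\text{otherwise.}
    \end{cases} \label{eq:Neuron}
\end{align}
Here $\theta$ is a common threshold and $\eta_\ell$ is a disturbance
with $|\eta_\ell|\leq\eta$. Within this bound, the disturbances may
change with time and may depend on the stored data.
All neurons are updated simultaneously:
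\begin{align}
    \bm{y}[k+1] := \big(\xi_1(\bm{y}[k]),\ldots,\xi_L(\bm{y}[k])\big)^{\mathsf{T}}.
\end{align}

The sequence to be stored consists of the columns $\bm{a}_1,\ldots,\bm{a}_N$
of a matrix $\bm{A}=(a_{\ell,n})\in\{0,1\}^{L\times N}$,
with column indices read modulo $N$.
The memorization is \emph{perfect} if
\begin{align}
    \xi_\ell(\bm{a}_{n-1}) = a_{\ell,n} \label{eq:Perfect}
\end{align}
for all $\ell$, all $n$, and all admissible disturbances.
In this case, the network started from any column of $\bm{A}$
cycles through the columns of $\bm{A}$ forever.


\section{Learning Rule}
\label{sec:LearningRule}

Let $0<p<1$. The single-pass rule of \cite{MurerLoeliger2020} starts from
zero weights. At time $n=1,\ldots,N$, it adds $a_{\ell,n}(a_{i,n-1}-p)$
to the $i$-th component $w_{\ell,i}$ of $\bm{w}_\ell$.
The final weights are therefore
\begin{align}
    w_{\ell,i} = \sum_{j\in J_\ell} (a_{i,j-1}-p), \label{eq:Weights}
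\end{align}
where $J_\ell := \{j\in\{1,\ldots,N\} : a_{\ell,j}=1\}$.
The self-connection $i=\ell$ is included.


\section{Single-pass Memorization -- Main Result}
\label{sec:Theorem}

We now take $\bm{A}$ to be random and write $\calE_{\bm{A}}$
for the event that perfect memorization fails.

\begin{thm}[\bfseries{Upper Bound on $\Pr[\calE_{\bm{A}}]$}] \label{thm:Main}
Let $L\geq 1$ and $N\geq 2$ be integers, let $0<p<1$ and $0<\tilde\eta<1$,
and let the entries of $\bm{A}$ be i.i.d.\ $\Ber(p)$.
With the weights (\ref{eq:Weights}) and with
\begin{align}
    \theta := \frac{1}{4}Lp(1-p), \qquad \eta := \tilde\eta\,\theta,
\end{align}
we have
\begin{align}
    \Pr[\calE_{\bm{A}}] < 2LN e^{-\frac{1}{6}(1-\tilde\eta)^2p^2(1-p)^2\frac{L}{N}}.
    \label{eq:NewBound}
\end{align}
\hfill $\Box$
\end{thm}

Under the same hypotheses, \cite[Theorem~1]{MurerLoeliger2020} asserts
\begin{align}
    \Pr[\calE_{\bm{A}}]
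        &< 2LN e^{-\frac{1}{8}(1-\tilde\eta)^2p^2(1-p)^2\frac{L}{N}} \nonumber \\
        &\qquad + LN e^{-D_{\text{KL}}\left(\left.\frac{1+\tilde\eta}{2}p \,\right\| p\right)L},
    \label{eq:OldBound}
\end{align}
where $D_{\text{KL}}(r\|p) := r\ln\frac{r}{p}+(1-r)\ln\frac{1-r}{1-p}$.
This follows at once from Theorem~\ref{thm:Main}, since the right-hand side
of (\ref{eq:NewBound}) is smaller than the first term in (\ref{eq:OldBound}).


\section{Proof of Theorem~\ref{thm:Main}}
\label{sec:Proof}

Put $q:=1-p$ and $\gamma:=(1-\tilde\eta)pq$, so that
$0<\gamma<1/4$ and $\theta-\eta=\gamma L/4$.
Fix $\ell$ and $n$, and let $\calE_{\ell,n}$ be the event that
(\ref{eq:Perfect}) fails for some admissible disturbance.
By the union bound, it suffices to show that
\begin{align}
    \Pr[\calE_{\ell,n}] < 2e^{-\frac{\gamma^2L}{6N}}. \label{eq:Goal}
\end{align}
We prove (\ref{eq:Goal}) for every fixed value of row $\ell$ of $\bm{A}$;
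all probabilities and expectations below are conditioned on this row.
In particular, $J_\ell$ and
\begin{align}
    b := a_{\ell,n}, \qquad t := (-1)^b\,\gamma/N
\end{align}
are constants.

Let $Z:=\ip{\bm{a}_{n-1}}{\bm{w}_\ell}$. By (\ref{eq:Neuron}), an error requires
$Z\geq\theta-\eta$ if $b=0$, and $4\theta-Z>3\theta-\eta$ if $b=1$.
In both cases, $\calE_{\ell,n}$ implies
\begin{align}
    t(Z-4\theta b) \geq |t|(\theta-\eta) = \frac{\gamma^2L}{4N}. \label{eq:Deviation}
\end{align}

Now write
\begin{align}
    Z = \sum_{i=1}^L U_i, \qquad U_i := a_{i,n-1}\,w_{\ell,i}.
\end{align}
By (\ref{eq:Weights}), $U_i$ is a function of row $i$ alone, so
$U_1,\ldots,U_L$ are independent (and $U_\ell$ is constant).
Also $|U_i|\leq N$, and hence
\begin{align}
    |tU_i| \leq 1/4, \qquad i=1,\ldots,L. \label{eq:Small}
\end{align}

Let $i\neq\ell$. If $a_{i,n-1}=0$, then $U_i=0$.
Given $a_{i,n-1}=1$, the variable $U_i$ is the sum (\ref{eq:Weights}).
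The index $j=n$ contributes $bq$ to this sum, and the other $|J_\ell|-b$ terms
are independent with mean zero and variance $pq$. Thus
\begin{align}
    \E[U_i]   &= bpq, \label{eq:Mean} \\
    \E[U_i^2] &= b\,pq^2 + \big(|J_\ell|-b\big)p^2q \leq \tfrac{4}{27}N, \label{eq:Second}
\end{align}
because $x^2(1-x)\leq 4/27$ for $0\leq x\leq 1$.
For $|u|\leq 1/4$, the exponential series and $(m+2)!\geq 2\cdot 3^m$ give
\begin{align}
    e^u \leq 1+u+\frac{u^2}{2}\sum_{m\geq 0}12^{-m} = 1+u+\tfrac{6}{11}u^2. \label{eq:Taylor}
\end{align}
Taking $u=tU_i$ and noting that
$\frac{6}{11}\cdot\frac{4}{27}=\frac{8}{99}<\frac{1}{12}$, we get
\begin{align}
    \E\big[e^{tU_i}\big] \leq 1+tbpq+\frac{t^2N}{12}
        \leq e^{tbpq+\frac{\gamma^2}{12N}} =: M. \label{eq:OneSynapse}
\end{align}

For $i=\ell$, we use only (\ref{eq:Small}) and $|tbpq|\leq 1/4$:
\begin{align}
    e^{tU_\ell} \leq e^{1/4} < 2e^{-1/4} \leq 2M. \label{eq:Self}
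\end{align}

By independence, $\E[e^{tZ}]<2M^L$. Since $Lpq=4\theta$, this reads
\begin{align}
    \E\big[e^{t(Z-4\theta b)}\big] < 2e^{\frac{\gamma^2L}{12N}}.
\end{align}
Markov's inequality and (\ref{eq:Deviation}) now yield
\begin{align}
    \Pr[\calE_{\ell,n}] < 2e^{\frac{\gamma^2L}{12N}-\frac{\gamma^2L}{4N}}
        = 2e^{-\frac{\gamma^2L}{6N}},
\end{align}
which is (\ref{eq:Goal}). \hfill $\blacksquare$


\section{Comparison with Earlier Arguments}
\label{sec:Comparison}

A union bound followed by a Chernoff bound \cite{Chernoff1952} is the usual
route to such results, cf.\ \cite{MurerLoeliger2020}, \cite{GriponEtAl2016}.
The steps (\ref{eq:Taylor}) and (\ref{eq:OneSynapse}) are those of the
classical proof of Bernstein's inequality \cite[Chapter~2]{BoucheronEtAl2013}.
Conditioning on row $\ell$ (together with column $n-1$) already occurs
inside the moment generating function computation in
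\cite[Appendix~A]{MurerLoeliger2020}, and our $|t|$ equals the Chernoff
parameter used for the crosstalk in that paper.

What we add is the decision to keep row $\ell$ fixed throughout,
and the observation (\ref{eq:Small}).
Together, they remove three parts of the original proof.

\emph{1) The crosstalk lemma.}
Lemma~1 of \cite{MurerLoeliger2020} bounds a moment generating function
for all real $t$. To this end, the dependent factors
$\exp\!\big(t\,a_{\ell,j}a_{\ell,n-1}(a_{\ell,j-1}-p)\big)$
of the self-connection are reordered along a factor graph and eliminated
one at a time by Hoeffding's lemma. At the value of $t$ that is actually needed,
however, their whole product is at most $e^{1/4}$, whatever the dependencies are.
Accordingly, we treat the self-connection by (\ref{eq:Self}), and the other
synapses by their first two moments.

\emph{2) The binomial tail.}
Lemma~2 of \cite{MurerLoeliger2020} controls the fluctuation of the signal
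term and produces the Kullback--Leibler term in (\ref{eq:OldBound}).
Here, this fluctuation is accounted for by the summand $b\,pq^2$
in (\ref{eq:Second}).

\emph{3) The removal of the conditioning.}
Since the crosstalk depends on the desired output $a_{\ell,n}$, the error event
is covered in \cite{MurerLoeliger2020} by three unconditional tail events.
With row $\ell$ fixed, $a_{\ell,n}$ is known, and the single tail event
(\ref{eq:Deviation}) is enough.

The short proof also uses less of the hypothesis.
The moments (\ref{eq:Mean}) and (\ref{eq:Second}) involve at most three
entries of a row at a time. Theorem~\ref{thm:Main} therefore holds whenever
the rows of $\bm{A}$ are independent and the entries within each row
are $3$-wise independent $\Ber(p)$ variables.


\section{Memorization Capacity}
\label{sec:Capacity}

If $L\geq 2$ and
\begin{align}
    2 \leq N \leq \frac{\gamma^2}{12}\cdot\frac{L}{\ln(L)}, \label{eq:Length}
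\end{align}
then (\ref{eq:NewBound}) gives $\Pr[\calE_{\bm{A}}]<2N/L$,
which tends to zero as $L\to\infty$.
As in \cite[Section~VII]{MurerLoeliger2020}, a sequence of length $N$ counts as
$H_{\text{b}}(p)N$ bits per neuron, where $H_{\text{b}}$ is the binary entropy
function. For fixed $p$ and $\tilde\eta$, the single-pass capacity
in bits per neuron thus satisfies
\begin{align}
    C_{\text{single-pass}} \geq \big(1-o(1)\big)\frac{\gamma^2H_{\text{b}}(p)}{12}\cdot\frac{L}{\ln(L)}.
\end{align}
The corresponding bound in \cite{MurerLoeliger2020} has $16$ in place of $12$.
We do not claim that either constant is optimal.


\section{Conclusion}
\label{sec:Conclusion}

We have derived the single-pass memorization theorem of Murer and Loeliger,
for its full range of parameters, from the first two moments of the
contribution of one synapse. The argument needs no auxiliary lemma.
It removes one term from their error bound and raises the
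guaranteed capacity by a factor of $4/3$.


\begin{thebibliography}{13}

\bibitem{MurerLoeliger2020}
P.\ Murer and H.-A.\ Loeliger,
``Online memorization of random firing sequences by a recurrent neural network,''
\textit{2020 IEEE Int.\ Symp.\ on Information Theory (ISIT),} June 2020.
Version with appendices: arXiv:2001.02920.

\bibitem{Hopfield1982}
J.J.\ Hopfield,
``Neural networks and physical systems with emergent collective computational abilities,''
\textit{Proc.\ Nat.\ Academy of Sciences of the USA,} vol.~79, no.~8, pp.~2554--2558, 1982.

\bibitem{McElieceEtAl1987}
R.J.\ McEliece, E.C.\ Posner, E.R.\ Rodemich, and S.S.\ Venkatesh,
``The capacity of the Hopfield associative memory,''
\textit{IEEE Trans.\ on Inform.\ Theory,} vol.~33, no.~4, pp.~461--482, 1987.

\bibitem{Loewe1999}
M.\ L\"owe,
``On the storage capacity of the Hopfield model with biased patterns,''
\textit{IEEE Trans.\ on Inform.\ Theory,} vol.~45, no.~1, pp.~314--318, 1999.

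\bibitem{GriponEtAl2016}
V.\ Gripon, J.\ Heusel, M.\ L\"owe, and F.\ Vermet,
``A comparative study of sparse associative memories,''
\textit{J.\ Stat.\ Phys.,} vol.~164, 2016. arXiv:1512.08892.

\bibitem{Amari1972}
S.\ Amari,
``Learning patterns and pattern sequences by self-organizing nets of threshold elements,''
\textit{IEEE Trans.\ on Computers,} vol.~C-21, no.~11, pp.~1197--1206, 1972.

\bibitem{DuringEtAl1998}
A.\ D\"uring, A.C.C.\ Coolen, and D.\ Sherrington,
``Phase diagram and storage capacity of sequence processing neural networks,''
\textit{J.\ Phys.\ A: Math.\ Gen.,} vol.~31, 1998. arXiv:cond-mat/9805073.

\bibitem{ChaudhryEtAl2023}
H.T.\ Chaudhry, J.A.\ Zavatone-Veth, D.\ Krotov, and C.\ Pehlevan,
``Long sequence Hopfield memory,''
\textit{Adv.\ Neural Inf.\ Proc.\ Systems (NeurIPS),} 2023. arXiv:2306.04532.

\bibitem{MurerThesis}
P.\ Murer,
\emph{A New Perspective on Memorization in Recurrent Networks of Spiking Neurons.}
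PhD thesis, ETH Z\"urich, 2022.

\bibitem{AguettazLoeliger2024}
H.\ Aguettaz and H.-A.\ Loeliger,
``Continuous-time neural networks can stably memorize random spike trains,''
arXiv:2408.01166, 2024.

\bibitem{Chernoff1952}
H.\ Chernoff,
``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,''
\textit{Ann.\ Math.\ Statist.,} vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{BoucheronEtAl2013}
S.\ Boucheron, G.\ Lugosi, and P.\ Massart,
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence.}
Oxford University Press, 2013.

\end{thebibliography}

\end{document}
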